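# A short consistency proof for the assisted graphical model

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene networks are commonly estimated through a sparse precision matrix. The assisted graphical model (AGM) of Fan, Fang, Ma, Wang, and Zhang first runs a penalized regression of $p$ gene expressions on $q$ regulators and then a graphical Lasso. The published proof of its Frobenius rate, $\sqrt{(s+p)\log p/n}$ for $n$ subjects and $s$ nonzero off-diagonal entries, imports an asymptotic theorem for each stage. We replace these theorems by two short deterministic inequalities, and need neither consistency of the regression coefficients nor an expansion of the likelihood. We keep the Gaussian model and the original boundedness and growth conditions, some in weaker form, and drop one condition on the penalty. Two hypotheses that the original argument inherits from its references are made explicit. The tuning parameter must be a sufficiently large multiple of $\sqrt{\log p/n}$. In addition, either the regression errors are independent of the regulators, or the regulators satisfy eigenvalue and fourth-moment bounds. Examples show that the theorem is false if either hypothesis is deleted.

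**Keywords:** assisted analysis; consistency; graphical Lasso; penalized regression; precision matrix

## 1 | INTRODUCTION

For jointly Gaussian gene expressions with covariance $\Sigma$, the conditional independence network is the pattern of nonzero entries of $\Theta^0=\Sigma^{-1}$. Given a covariance estimate $T$, the graphical Lasso¹,² estimates this matrix by

$$
\hat\Theta=\operatorname*{argmax}_{\Theta\succ0}\left\{\log\det\Theta-\operatorname{tr}(T\Theta)-\lambda\|\Theta^-\|_1\right\},\tag{1}
$$

where $\|\Theta^-\|_1=\sum_{i\ne j}|\theta_{ij}|$. Usually $T$ is the sample covariance $S$. In the assisted graphical model (AGM) of Fan et al,³ it is a weighted average of $S$ and a second estimate $\bar S$, built from a penalized regression on the regulators.

Their consistency proof has two stages. The first writes $S-\bar S$ as a cross product of fitted values and residuals, and bounds it through the column sums of the estimated coefficient matrix. Those sums are controlled by the consistency theorem of Fan and Peng.⁴ That theorem concerns a local solution of one regression, whereas the bound is needed for $p$ regressions at once. The second stage combines a concentration lemma⁵ with the proof of the rate theorem of Lam and Fan.⁶ We know of no other proof for the AGM.

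The second stage alone has several treatments. Rothman et al⁷ expand the log-determinant with a Kronecker-product remainder and use convexity to trap the optimizer in a small ball. Rigollet and Hütter⁸ treat large and small errors separately. Loh and Wainwright⁹ and Sun et al¹⁰ pair the difference of gradients with the estimation error, then apply the mean value theorem and localize.

In this article, both stages are handled by direct calculation.

- **The coefficients need not be estimated well.** Fitted values lie in the column space of the regulators, so only the projection of the residuals onto that space enters the cross product. One comparison of objective values bounds this projection. This removes the Fan–Peng theorem and the smoothness condition that serves it.
- **The log-determinant need not be expanded.** The exact identity $\Sigma-\hat\Theta^{-1}=\Sigma(\hat\Theta-\Theta^0)\hat\Theta^{-1}$ turns the optimality condition into a linear inequality for the error. No remainder or localization is involved.

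Several ingredients are borrowed. The cross-product formula and the use of regression stationarity come from Fan et al.³ Comparing objective values is the usual route to "slow rate" bounds for the Lasso, where projections are also used; see Dalalyan et al.¹¹ Splitting along the true support⁷ and pairing gradients⁹,¹⁰ are standard, and our curvature bound has the form of a familiar inequality for self-concordant functions.¹² Monotonicity has also been used to prove stability of the graphical Lasso, with a factor of order $p^2/\lambda^2$ that is too large here.¹³,¹⁴ Our contribution is the argument that bypasses coefficient estimation, and the resulting short proof of the whole theorem.

Section 2 recalls the estimator and states the theorem. Section 3 shows why two hypotheses missing from the printed statement are required, and Section 4 concludes. The proof is in the Appendices.

## 2 | METHODS

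We observe $n$ independent copies of $(\mathbf x,\mathbf y)\in\mathbb R^q\times\mathbb R^p$, with $p\ge2$ and

$$
\mathbf y=B^{0\top}\mathbf x+\mathbf w\sim\mathcal N(0,\Sigma),\qquad E\mathbf x=0,\qquad E(\mathbf x\mathbf w^\top)=0.
$$

The covariance of $\mathbf x$ is $\Sigma_X$. Dimensions and distributions may vary with $n$. The data matrices $X,Y,W$ have centered columns, so $Y=XB^0+W$. For a matrix $A$, we write $A_j$ for its $j$th column and $\|A\|_\infty$ for its largest absolute entry. The extreme eigenvalues of a symmetric matrix are denoted by $\phi_{\min}$ and $\phi_{\max}$.

### 2.1 | Estimating the covariance matrix

Let $P_1$ be a penalty, that is, a continuous even function that vanishes at zero and is nondecreasing on $[0,\infty)$. Take any minimizer

$$
\hat B\in\operatorname*{argmin}_B\Big\{\frac1{2n}\|Y-XB\|_F^2+\sum_{l,j}P_1(b_{lj})\Big\},\tag{2}
$$

and put $\hat W=Y-X\hat B$. The two covariance estimates are

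$$
S=\frac{Y^\top Y}{n-1},\qquad \bar S=\frac{(X\hat B)^\top X\hat B+\hat W^\top\hat W}{n-1}.
$$

### 2.2 | AGM estimation

The AGM estimate is (1) with

$$
T=(1-\alpha)S+\alpha\bar S,\qquad \alpha\in[0,1].\tag{3}
$$

Since $(n-1)(2\bar S-S)$ is the Gram matrix of $X\hat B-\hat W$, we have $T\succeq S/2$. For $p<n$, therefore, $T$ is almost surely positive definite and (1) has a unique solution. Its first-order condition is

$$
\hat\Theta^{-1}=T+\lambda Z,\qquad \|Z\|_\infty\le1,\quad Z_{ii}=0,\quad Z_{ij}\hat\theta_{ij}=|\hat\theta_{ij}|\ \ (i\ne j).\tag{4}
$$

### 2.3 | Statistical properties

Let $\mathcal A_0$ be the support of $\Theta^0$. It consists of the diagonal and $s$ further entries. Set

$$
r=\sqrt{\log p/n}.
$$

The next three conditions are those of Fan et al,³ with their numbering. No constant depends on $n$.

**Condition 1.** The derivative $P_1'$ is nonincreasing on $(0,\infty)$, and $\nu:=P_1'(0+)\le Lr$.

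**Condition 2.** $\max_j\|B_j^0\|_1\le C$.

**Condition 4.** $0<\tau_1\le\phi_{\min}(\Sigma)\le\phi_{\max}(\Sigma)\le\tau_2$.

Their Condition 3, which further restricts $P_1'$ and $P_1''$, is not used. The following condition records what is needed from the sampling model.

**Condition 5.** At least one of the following holds.

(a) Each error $w_j$ is independent of $\mathbf x$.

(b) $\phi_{\min}(\Sigma_X)\ge c>0$ and $\max_lE x_l^4\le M$.

Condition 5 is implicit in the original appeal to Fan and Peng,⁴ whose theorem assumes their conditions (E)–(G). If each least-squares criterion in (2) is read as a correctly specified Gaussian likelihood, then (a) holds. If it is read only as a working likelihood, their condition (F) on the information matrix and the second derivatives gives (b).

**Theorem 1.** *Assume Conditions 1, 2, 4, and 5, and let $(s+p)\log p/n\to0$ and $q^4/n\to0$. Suppose that $\lambda=O(r)$ and $\lambda\ge Kr$, where $K=10CL+4\tau_2$. Then, for any $\alpha\in[0,1]$, possibly chosen from the data,*

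$$
\|\hat\Theta-\Theta^0\|_F=O_P\left(\sqrt{\frac{(s+p)\log p}{n}}\right).\tag{5}
$$

*Under Condition 5(a), the assumption $q^4/n\to0$ can be weakened to $q=o(\sqrt{n\log p})$.*

The original growth assumption is $(s+p)(\log p)^k/n=O(1)$ for some $k>1$. It implies ours, because $(s+p)\log p/n$ is then both $O((\log p)^{1-k})$ and at most $p^2\log p/n$.

The printed theorem³ asks only for $\lambda=O(r)$. A lower bound is part of the argument it invokes: Lam and Fan⁶ assume $r=O(\lambda)$, and the proof of Rothman et al,⁷ on which theirs is modeled, takes $\lambda$ to be a large multiple of $r$. Example 1 shows that a small multiple does not suffice.

## 3 | EXAMPLES

Both examples satisfy all the printed hypotheses of the original theorem and violate (5). They play no part in the proof of Theorem 1.

**Example 1. A small tuning parameter.** Take $\Sigma=I$, $B^0=0$, $\alpha=0$, one standard normal regulator independent of $\mathbf y$, and $0\le\lambda\le r/2$. Let $N$ count the pairs $i<j$ with $|S_{ij}|>r$.

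For fixed $p$, the variables $\sqrt nS_{ij}$, $i<j$, converge jointly to independent standard normals. Thus $N$ converges in law to a binomial variable with mean of order $p^{3/2}/\sqrt{\log p}$. If $p\to\infty$ slowly enough, the growth assumptions hold and $N/p\to\infty$ in probability. By (4),

$$
\|\hat\Theta^{-1}-I\|_F^2\ge Nr^2/2.
$$

But (5) would give $\|\hat\Theta-I\|_F=O_P(r\sqrt p)=o_P(1)$, and hence $\|\hat\Theta^{-1}-I\|_F^2=O_P(pr^2)$. This is a contradiction.

**Example 2. Uncorrelated errors alone.** Take $p=2$, $q=1$, $\Sigma=I$, $B^0=0$, $\alpha=1$, and $P_1(t)=\nu|t|$ with $\nu=n^{-1/2}$. Let

$$
x=2\nu y_1(1-n^2\xi),
$$

where $\xi$ is Bernoulli with mean $n^{-2}$ and is independent of $\mathbf y$. Then $Ex=0$ and $E(x\mathbf w^\top)=0$.

With probability tending to one, every sampled $\xi$ is zero and $X=2\nu Y_1$. Solving (2) then gives $X\hat B_1=uY_1$, where $u=(1-n/(2\|Y_1\|_2^2))_+\to1/2$ in probability. For every $\lambda$, (4) yields

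$$
(\hat\Theta^{-1})_{11}=\bar S_{11}=\{u^2+(1-u)^2\}S_{11}\to1/2
$$

in probability. Thus $\hat\Theta$ is inconsistent.

## 4 | DISCUSSION

The proof shows that the regulators affect the error bound only through how much regression noise falls in their column space. With independent errors, this is governed by the dimension of that space. The regulators may then be collinear, so that $B^0$ is not even identifiable.

Only two properties of each column $\hat B_j$ are used: it is stationary, and its objective value does not exceed that of $B_j^0$. Local solutions with these properties are therefore covered too. We have not optimized $K$, and the theorem does not address the choice of $\lambda$ by cross validation.

## APPENDIX A

## PROOF OF THEOREM 1

Let $H$ be the orthogonal projection onto the column space of $X$, and put

$$
m=\frac1n\max_j\|HW_j\|_2^2.
$$

Both lemmas below are deterministic.

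**Lemma A1.** *Under Conditions 1 and 2,*

$$
\|\bar S-S\|_\infty\le\frac n{n-1}(10C\nu+4m).
$$

*Proof.* The penalty is $\nu$-Lipschitz. Adding $t$ to $\hat b_{lj}$ cannot decrease the objective in (2), so

$$
0\le-tX_l^\top\hat W_j/n+t^2\|X_l\|_2^2/(2n)+\nu|t|.
$$

Letting $t\to0$ from both sides gives $\|X^\top\hat W\|_\infty\le n\nu$.

Problem (2) separates over columns, and $0\le P_1(t)\le\nu|t|$. Comparing $\hat B_j$ with $B_j^0$ therefore gives $\|\hat W_j\|_2^2\le\|W_j\|_2^2+2nC\nu$. As $W-\hat W=X(\hat B-B^0)$, we have $(I-H)\hat W=(I-H)W$. Cancelling this common component leaves

$$
\|H\hat W_j\|_2^2\le\|HW_j\|_2^2+2nC\nu\le n(m+2C\nu).
$$

Also $X\hat B=XB^0+HW-H\hat W$, so

$$
(X\hat B)^\top\hat W=B^{0\top}X^\top\hat W+(HW-H\hat W)^\top H\hat W.
$$

The entries of the first term are at most $nC\nu$ in absolute value. By the Cauchy–Schwarz inequality, those of the second are at most $2n(m+2C\nu)$. Finally, $(n-1)(S-\bar S)$ is the sum of $(X\hat B)^\top\hat W$ and its transpose. ∎

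**Lemma A2.** *Let $\hat\Theta$ solve (1), let $\phi_{\min}(\Sigma)\ge\tau_1$, and define*

$$
\delta=(\|T-\Sigma\|_\infty-\lambda)_+,\qquad \rho=2\lambda\sqrt{s+p}+p\delta.
$$

*If $\rho\le\tau_1/2$, then $\|\hat\Theta-\Theta^0\|_F\le2\rho/\tau_1^2$.*

*Proof.* Put $\Delta=\hat\Theta-\Theta^0$ and $G=\Sigma-\hat\Theta^{-1}$. By (4), $G=\Sigma-T-\lambda Z$, so $G_{ij}\Delta_{ij}\le(2\lambda+\delta)|\Delta_{ij}|$ for all $i,j$. Outside $\mathcal A_0$ we have $Z_{ij}\Delta_{ij}=|\Delta_{ij}|$, which improves the bound to $\delta|\Delta_{ij}|$. Summing and applying Cauchy–Schwarz,

$$
\operatorname{tr}(G\Delta)\le\rho\|\Delta\|_F.
$$

On the other hand, $G=\Sigma\Delta\hat\Theta^{-1}$ and $\phi_{\max}(\hat\Theta)\le\tau_1^{-1}+\|\Delta\|_F$. Hence

$$
\operatorname{tr}(G\Delta)=\|\Sigma^{1/2}\Delta\hat\Theta^{-1/2}\|_F^2\ge\frac{\tau_1\|\Delta\|_F^2}{\tau_1^{-1}+\|\Delta\|_F}.
$$

Together these give $(\tau_1-\rho)\|\Delta\|_F\le\rho/\tau_1$. ∎

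It remains to bound $m$ and $S-\Sigma$. We use the chi-square tail inequality¹⁵

$$
P\left(|\chi_d^2-d|>2\sqrt{dt}+2t\right)\le2e^{-t},\qquad t>0.\tag{A1}
$$

The growth assumption implies that $r\to0$ and that $p<n$ for large $n$.

**The projected noise.** We claim that

$$
m=o_P(r).\tag{A2}
$$

Assume Condition 5(a); Appendix B treats the alternative. Cramér's theorem¹⁶ states that two independent variables with a normal sum are themselves normal, possibly degenerate. So $w_j$ is normal with mean zero and variance $\sigma_j^2\le\tau_2$.

Centering $W_j$ does not change $HW_j$, because $H\mathbf 1=0$. Given $X$, therefore, $\|HW_j\|_2^2\sim\sigma_j^2\chi_d^2$ with $d=\operatorname{rank}X\le q$. By (A1) with $t=\log(np)$ and a union bound,

$$
nm\le\tau_2\{2q+3\log(np)\}
$$

with probability at least $1-2/n$. This proves (A2) whenever $q=o(\sqrt{n\log p})$.

**The sample covariance.** Fix $\varepsilon\in(0,1)$ and set $t=\log(2p^2/\varepsilon)=O(\log p)$. Implied constants may now depend on $\varepsilon$. For a fixed vector $v$,

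$$
(n-1)\,v^\top Sv\sim(v^\top\Sigma v)\,\chi_{n-1}^2.
$$

Apply (A1) to the $p^2$ vectors $e_i+e_j$ $(i\le j)$ and $e_i-e_j$ $(i<j)$, where the $e_i$ are the coordinate vectors. For symmetric $A$, the quadratic forms at $e_i+e_j$ and $e_i-e_j$ differ by $4A_{ij}$. For $A=\Sigma$, their sum is at most $4\tau_2$. Thus, with probability at least $1-\varepsilon$,

$$
\|S-\Sigma\|_\infty\le\tau_2\left(2\sqrt{\frac t{n-1}}+\frac{2t}{n-1}\right).\tag{A3}
$$

**Conclusion.** By (3), Lemma A1, (A2), and (A3), with probability at least $1-\varepsilon-o(1)$,

$$
\|T-\Sigma\|_\infty\le\left\{10CL+2\tau_2\sqrt{t/\log p}+o(1)\right\}r
$$

simultaneously for all $\alpha\in[0,1]$. If $p\ge2/\varepsilon$, then $t\le3\log p$. Since $2\sqrt3<4$, the right side is then at most $Kr\le\lambda$ for large $n$, and $\delta=0$. If $p<2/\varepsilon$, then $p\delta=O(r)$.

In both cases $\rho=O(r\sqrt{s+p})$, which tends to zero. Lemma A2 now gives $\|\hat\Theta-\Theta^0\|_F=O(r\sqrt{s+p})$ on this event. As $\varepsilon$ was arbitrary, (5) follows. ∎

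## APPENDIX B

## ERRORS THAT ARE ONLY UNCORRELATED

Condition 5 enters the proof only through (A2), which we now verify under (b). Nemirovski's inequality, in the form of Corollary 3.5 of Dümbgen et al,¹⁷ states that independent, mean-zero, square-integrable vectors $\mathbf z_i\in\mathbb R^p$ satisfy

$$
E\Big\|\sum_i\mathbf z_i\Big\|_\infty^2\le8\log(2p)\sum_iE\|\mathbf z_i\|_\infty^2.
$$

Set $x_0=1$, and let $\tilde X$ and $\tilde W$ be the uncentered data matrices of $(x_0,\dots,x_q)$ and $\mathbf w$. The column space of $\tilde X$ contains that of $X$, and $HW=H\tilde W$. Hence

$$
nm\le\frac{\max_j\|\tilde X^\top\tilde W_j\|_2^2}{\phi_{\min}(\tilde X^\top\tilde X)}.
$$

The fourth-moment bound gives $E\|\tilde X^\top\tilde X/n-\operatorname{diag}(1,\Sigma_X)\|_F^2=O(q^2/n)\to0$. So the denominator exceeds $n\min(1,c)/2$ with probability tending to one.

For the numerator, note that $\|\mathbf w\|_\infty\le\|\mathbf y\|_\infty+C\|\mathbf x\|_\infty$. Gaussian tails give $E\|\mathbf y\|_\infty^4=O(\log^2p)$, and $E\|\mathbf x\|_\infty^4\le qM$. Each vector $x_l\mathbf w$ has mean zero, so the Nemirovski and Cauchy–Schwarz inequalities give

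$$
E\max_j\|\tilde X^\top\tilde W_j\|_2^2\le8n\log(2p)\sum_{l=0}^qE\left(x_l^2\|\mathbf w\|_\infty^2\right)=O\left(nq(\log p+\sqrt q)\log p\right).
$$

Since $q^4/n\to0$ and $p<n$, we obtain $nm=O_P(n^{3/8}\log^2n)=o_P(nr)$, which is (A2). ∎

## REFERENCES

1. Yuan M, Lin Y. Model selection and estimation in the Gaussian graphical model. *Biometrika*. 2007;94(1):19–35.
2. Friedman J, Hastie T, Tibshirani R. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*. 2008;9(3):432–441.
3. Fan X, Fang K, Ma S, Wang S, Zhang Q. Assisted graphical model for gene expression data analysis. *Stat Med*. 2019;38(13):2364–2380.
4. Fan J, Peng H. Nonconcave penalized likelihood with a diverging number of parameters. *Ann Stat*. 2004;32(3):928–961.
5. Bickel PJ, Levina E. Regularized estimation of large covariance matrices. *Ann Stat*. 2008;36(1):199–227.
6. Lam C, Fan J. Sparsistency and rates of convergence in large covariance matrix estimation. *Ann Stat*. 2009;37(6B):4254–4278.
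7. Rothman AJ, Bickel PJ, Levina E, Zhu J. Sparse permutation invariant covariance estimation. *Electron J Stat*. 2008;2:494–515.
8. Rigollet P, Hütter JC. High-dimensional statistics. arXiv:2310.19244; 2023.
9. Loh PL, Wainwright MJ. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J Mach Learn Res*. 2015;16:559–616.
10. Sun Q, Tan KM, Liu H, Zhang T. Graphical nonconvex optimization for optimal estimation in Gaussian graphical models. arXiv:1706.01158; 2017.
11. Dalalyan AS, Hebiri M, Lederer J. On the prediction performance of the Lasso. *Bernoulli*. 2017;23(1):552–581.
12. Nesterov Y. *Introductory Lectures on Convex Optimization: A Basic Course*. Boston, MA: Kluwer; 2004. Section 4.1.
13. Chen R, Xu H, Zähle H. Distributional stability of sparse inverse covariance matrix estimators. arXiv:2407.05110; 2024. Theorem 4.2.
14. Lyu Z, Kolar M, Aragam B. Fast and consistent structure learning in graphical models via approximate cross-validation. arXiv:2611.30822; 2026. Lemma D.1.
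15. Laurent B, Massart P. Adaptive estimation of a quadratic functional by model selection. *Ann Stat*. 2000;28(5):1302–1338. Lemma 1.
16. Cramér H. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math Z*. 1936;41:405–414.
17. Dümbgen L, van de Geer SA, Veraar MC, Wellner JA. Nemirovski's inequalities revisited. *Am Math Mon*. 2010;117(2):138–160. Numbering as in arXiv:0807.2245.
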